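\documentclass[journal,onecolumn,a4paper]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cG}{\mathcal G}
\newcommand{\sH}{\mathsf H}
\newcommand{\sI}{\mathsf I}
\newcommand{\sd}{\mathsf d}
\newcommand{\Rop}{R^{\mathrm{op}}}
\newcommand{\Rpf}{R^{\mathrm{pf}}}

\title{The Operational Rate of Causal Compression With Conditional Perception:
Memoryless Sources and the High-Resolution Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we characterize the long-run operational rate of causal lossy
compression under per-frame mean-squared error (MSE) and conditional squared
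Wasserstein-$2$ constraints, with $C\in[0,\infty]$ bits of common randomness per
frame. For square-integrable memoryless sources in $\mathbb R^p$, we obtain an
exact single-letter formula at every positive distortion and every perception
level, both for entropy coding and for per-frame prefix-free coding. For every
square-integrable stationary source with finite differential entropy rate, and
for time-varying Gauss--Markov sources with bounded, nondegenerate parameters, we
determine the entropy-coded rate up to $o(1)$ as the two fidelity levels vanish in
a fixed ratio, and the prefix-free rate up to $0.0861+o(1)$ bit. The source enters
only through its differential entropy rate. For entropy-coded scalar frames in
this limit, perfect conditional realism multiplies the optimal causal MSE by
exactly $1+\frac{6}{\pi e}2^{-2C}$. Without common randomness this is $2.31$~dB,
whereas one-shot and block codes pay $3.01$~dB.
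\end{abstract}

\section{Introduction}
\label{sec:intro}

A low-latency decoder must display each frame before the next one is available,
and the frame should look plausible to a viewer who has watched the preceding
ones. The rate-distortion-perception (RDP) framework \cite{blau:2019} was adapted
to sequential coding in \cite{sadaf:2023,sadaf:2025}. Stavrou and He
\cite{stavrou:2026} then proposed to compare the laws of the current frame and of
its reconstruction, both conditioned on the past reconstructions. For Markov
sources and unlimited common randomness, they placed the minimum prefix-free rate
between a nonanticipative RDP function $R^{\mathrm{na}}$ and
$R^{\mathrm{na}}+\log_2(R^{\mathrm{na}}+3.4)+2$. This leaves open what the
operational rate is. It also leaves open how much common randomness is needed, a
question whose practical importance is stressed in \cite{survey:2026}.

Without a perception constraint, causal coding has two classical theorems. Neuhoff
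and Gilbert \cite{neuhoff:1982} showed that time-sharing memoryless quantizers is
optimal for memoryless sources. Linder and Zamir \cite{linder:2006} showed that, at
high resolution, an entropy-coded uniform quantizer is asymptotically optimal for
stationary sources. With a perception constraint, limited common randomness is
understood for block codes \cite{saldi:2015,wagner:2022,qu:2025} and for some
one-shot problems \cite{zhou:2024,spherical:2026}. In both settings, perfect
realism without common randomness exactly doubles the optimal MSE \cite{yan:2021}.

We prove the counterparts of the two classical theorems under the criterion of
\cite{stavrou:2026}, and find that memoryless codes cease to be optimal and that
the MSE no longer doubles. The criterion makes the viewer an eavesdropper: a dither
need only be unpredictable from the past \emph{reconstructions}. A noisy decoder
hides part of its messages and dithers from the viewer, and the terminals can hash
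that part into future dithers. The encoder still suffers the space-filling loss of
frame-by-frame quantization, but the noise added by the decoder does not.

{\bf Contributions.} Throughout, the fidelity criteria are the MSE and the
conditional squared Wasserstein-$2$ distance, with levels $D$ and $P$, and the
common randomness has rate $C$. (i) For square-integrable memoryless sources, we
give the operational rate in single-letter form for all $D>0$, $P$ and $C$
(Theorem~\ref{thm:iid}). (ii) For square-integrable stationary sources in
$\mathbb R^p$ with finite differential entropy rate $\bar h$, and for time-varying
Gauss--Markov sources with bounded, nondegenerate parameters, we prove that the
entropy-coded rate satisfies
\[
\Rop(D,\rho D,C)=\bar h-\tfrac p2\log D+\Gamma_p(\rho,C)+o(1),\qquad D\downarrow0,
\]
where $\Gamma_p$ is a single-letter quantity that does not depend on the source
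(Theorem~\ref{thm:highres}). (iii) We evaluate $\Gamma_p$ in terms of Zador's
constant at perfect realism for every $C$, and at $C=\infty$ for every $\rho$
(Theorem~\ref{thm:closed}). For scalar frames,
\[
\Rop(D,0,C)=\bar h+\frac12\log\left[\frac1D\left(\frac1{12}
+\frac{2^{-2C}}{2\pi e}\right)\right]+o(1).
\]

Recycling hidden entropy is not our idea. It appears in repeated games
\cite{gossner:2002}, and the construction behind (i) adapts the sequential channel
synthesis scheme of Yu and Anantharam \cite{yu:2022}; see Remark~\ref{rem:yu}. The
main new tool for (ii) is a localization lemma for the conditional Wasserstein
distance.

\section{Problem statement}
\label{sec:problem}

The frames $X_1,X_2,\ldots$ are square-integrable random vectors in $\mathbb R^p$,
and $X^t=(X_1,\ldots,X_t)$. All spaces are standard Borel, and $\log$ has base $2$.
We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms,
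$\|A\|_2=(\E|A|^2)^{1/2}$, $\TV$ for total variation distance, and $u$ for the
uniform law on $[0,1)^p$. For a conditioning variable $\cG$, let
\[
w(A,B\mid\cG)\triangleq
\Big(\E\,W_2^2\big(P_{A\mid\cG},P_{B\mid\cG}\big)\Big)^{1/2}.
\]
We use the following standard facts. The quantity $w$ satisfies the triangle
inequality and is at most $\|A-B\|_2$. By joint convexity of $W_2^2$, it cannot
decrease when $\cG$ is refined. It cannot increase when the same $\cG$-dependent
$1$-Lipschitz map is applied to $A$ and $B$. Optimal couplings can be chosen
measurably \cite[Cor.~5.22]{villani:2009}. Finally, any two laws $Q,Q'$ of
$(\cG,A)$ satisfy
\begin{equation}
\E_Q\,\TV\big(Q_{A\mid\cG},Q'_{A\mid\cG}\big)\le2\,\TV(Q,Q').
\label{eq:condTV}
\end{equation}

\textbf{Sequential operation.} A code of horizon $n$ uses a shared key $K$ with at
most $2^{nC}$ values; if $C=\infty$, the key is unrestricted. The encoder and the
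decoder have private randomness $\Theta_e$ and $\Theta_d$. The source, $K$,
$\Theta_e$ and $\Theta_d$ are mutually independent. The messages, which take
countably many values, and the reconstructions are
\[
M_t=f_t(X^t,K,\Theta_e),\qquad \hat X_t=g_t(M^t,K,\Theta_d).
\]
Given $D>0$ and $P\ge0$, we require for every $t\le n$ that
\begin{equation}
\sd_t\triangleq\E|X_t-\hat X_t|^2\le D,\qquad
\Pi_t\triangleq w^2(X_t,\hat X_t\mid\hat X^{t-1})\le P.
\label{eq:constraints}
\end{equation}
The second constraint is that of \cite{stavrou:2026}. We call $P=0$ \emph{perfect
realism}. Since $\Pi_t\le\sd_t$, the constraint is void when $P\ge D$.

\textbf{Operational and single-letter rates.} The \emph{entropy-coded rate}, in the
sense of \cite{neuhoff:1982,linder:2006}, and the \emph{prefix-free rate}, in the
sense of \cite{stavrou:2026}, are
\[
\Rop(D,P,C)\triangleq\limsup_{n\to\infty}\,\inf\frac1nH(M^n\mid K),\qquad
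\Rpf(D,P,C)\triangleq\limsup_{n\to\infty}\,\inf\frac1n\sum_{t=1}^n\E\,\ell(M_t).
\]
Both infima are over codes satisfying \eqref{eq:constraints}. In the second, $M_t$
is a binary word of length $\ell(M_t)$ from a prefix-free set determined by
$(K,M^{t-1})$. Hence $\Rop\le\Rpf$.

A \emph{test scheme} for a law $\mu$ is a tuple $(V,U,X,M,Y)$ in which $X\sim\mu$
is independent of $(U,V)$, $M$ takes countably many values, and $X-(U,V,M)-Y$ is a
Markov chain. One should think of $V$ as public and of $U$ as hidden from the
viewer. The parameters of the scheme are
\begin{equation}
\sH=H(M\mid U,V),\quad \sI=I(U,M;Y\mid V),\quad
\sd=\E|X-Y|^2,\quad \Pi=w^2(X,Y\mid V).
\label{eq:parameters}
\end{equation}
With infima over schemes such that $\sH<\infty$, $\sd\le D$ and $\Pi\le P$, define
\begin{align}
r_\mu(D,P,C)&\triangleq\inf\big\{\sH+(\sI-\sH-C)_+\big\}
=\inf\max\{\sH,\sI-C\},\label{eq:single}\\
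r^{\mathrm{pf}}_\mu(D,P,C)&\triangleq\inf\big\{\E\,\ell(M)+(\sI-\sH-C)_+\big\}.
\label{eq:singlepf}
\end{align}
In \eqref{eq:singlepf}, $M$ lies in a prefix-free set determined by $(U,V)$. When
$C=\infty$, all terms and conditions involving $\sI-C$ are omitted.

\begin{proposition}[A random frame]
\label{prop:frame}
Consider a code satisfying \eqref{eq:constraints} with
$R=\frac1nH(M^n\mid K)<\infty$. Let $T$ be independent and uniform on
$\{1,\ldots,n\}$, and set
\[
V=(T,\hat X^{T-1}),\qquad U=(K,M^{T-1}),\qquad (X,M,Y)=(X_T,M_T,\hat X_T).
\]
Then $X-(U,V,M)-Y$ is a Markov chain, and so is $(U,V)-X^{t-1}-X_t$ given $T=t$.
The quantities \eqref{eq:parameters} satisfy $\sH=R$, $\sI\le R+C$, $\sd\le D$ and
$\Pi\le P$.
\end{proposition}
\begin{IEEEproof}
Given $(K,M^t)$, the vector $\hat X^t$ is independent of $(X^n,M^n)$. This gives the
first chain and $n\sH=\sum_tH(M_t\mid K,M^{t-1})=nR$. The second chain holds because
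$(K,\Theta_e,\Theta_d)$ is independent of the source. Next,
\[
n\sI=\sum_{t=1}^nI(K,M^t;\hat X_t\mid\hat X^{t-1})
\le I(K,M^n;\hat X^n)\le nC+nR.
\]
The last two bounds are time averages of \eqref{eq:constraints}.
\end{IEEEproof}

In an \emph{assisted code}, both terminals also know an independent variable
$\Omega$. It is not charged to $C$, but the viewer knows it too. Thus rates and
codebooks are conditioned on $\Omega$, and
$\Pi_t=w^2(X_t,\hat X_t\mid\Omega,\hat X^{t-1})$. An ordinary code has constant
$\Omega$. The next lemma is a causal form of the interpolation in
\cite{freirich:2021}.

\begin{lemma}[Causal correction]
\label{lem:correct}
Let $s>0$. The decoder of an assisted code can be changed so that, for every $t$,
$\sqrt{\sd_t}$ increases by at most $s$ and $\sqrt{\Pi_t}$ becomes at most
$(\sqrt{\Pi_t}-s)_+$. The same holds for a test scheme, with $M$ unchanged and
without increasing $\sI$.
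\end{lemma}
\begin{IEEEproof}
Run the old decoder internally, call its outputs $Y_t$, and let
$\cG_t=(\Omega,Y^{t-1})$. From $(\cG_t,Y_t)$ and fresh randomness, draw $X_t'$ by an
optimal coupling, so that $P_{X_t'\mid\cG_t}=P_{X_t\mid\cG_t}$ and
$\|X_t'-Y_t\|_2=\sqrt{\Pi_t}$. Output $\hat X_t=Y_t+\theta_t(X_t'-Y_t)$, where
$\theta_t=\min\{1,s/\sqrt{\Pi_t}\}$. Then $\|\hat X_t-Y_t\|_2\le s$ and
$w(X_t,\hat X_t\mid\cG_t)\le(1-\theta_t)\sqrt{\Pi_t}$. Adjoining to $\cG_t$ the
independent randomness of the earlier corrections changes neither conditional law,
and the enlarged variable determines $(\Omega,\hat X^{t-1})$. This proves the first
claim. For a scheme, use $V$ in place of $\cG_t$ and apply data processing.
\end{IEEEproof}

\begin{lemma}[Public randomness is free]
\label{lem:public}
An assisted code satisfying \eqref{eq:constraints} can be replaced by an ordinary
one that satisfies \eqref{eq:constraints}, uses the same key, and spends at most
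$\lceil\log(2n+2)\rceil$ additional bits in total. This holds for either rate.
\end{lemma}
\begin{IEEEproof}
Given $\Omega=\omega$, the rate and the values $(\sd_t,\Pi_t)_{t\le n}$ form a vector
in $\mathbb R^{2n+1}$. By Carath\'eodory's theorem, its mean is a convex combination
of its values at $2n+2$ points $\omega$. The encoder privately draws one of these
points with the corresponding probability and prepends its index to $M_1$. Removing
the index from the conditioning cannot increase $\Pi_t$.
\end{IEEEproof}

\section{Memoryless Sources}
\label{sec:iid}

In this section, we show that \eqref{eq:single} and \eqref{eq:singlepf} are the
operational rates of a memoryless source.

\begin{theorem}[Exact rates for memoryless sources]
\label{thm:iid}
Let the frames be independent and identically distributed (i.i.d.) with a
square-integrable law $\mu$. For all $D>0$, $P\ge0$ and $C\in[0,\infty]$,
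\[
\Rop(D,P,C)=r_\mu(D,P,C),\qquad \Rpf(D,P,C)=r^{\mathrm{pf}}_\mu(D,P,C).
\]
A key with finitely many values suffices at each horizon, even if $C=\infty$.
\end{theorem}
\begin{IEEEproof}
{\bf Converse.} For an i.i.d. source, the tuple of Proposition~\ref{prop:frame} is a
test scheme with $(\sI-\sH-C)_+=0$. Its $\sH$, respectively $\E\,\ell(M)$, is the
rate of the code.

{\bf Achievability.} Let $\Lambda$ denote $\sH$ or $\E\,\ell(M)$, as appropriate. A
fine cubic quantizer followed by posterior sampling shows that \eqref{eq:single} and
\eqref{eq:singlepf} are finite. Time-sharing through $V$ shows that they are convex,
and hence continuous, in $D\in(0,\infty)$. It therefore suffices to achieve the rate
$\Lambda+(\sI-\sH-C)_+$ of a scheme with $\sd<D$ and $\Pi\le P$, when this rate is
finite.

\emph{Step 1: Finite auxiliaries.} All parameters are averages over $V$, so we may
take $V$ finite by Carath\'eodory's theorem. For each $v$, replace $P_{U\mid V=v}$ by
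the empirical law of $k$ independent samples $u_1,\ldots,u_k$. By the strong law, as
$k\to\infty$, the values $\Lambda$, $\sH$ and $\sd$ converge almost surely to the old
ones. The output law given $V=v$ converges weakly and in second moment, so $\Pi$
converges as well. If $C<\infty$, the new value of $I(U,M;Y\mid V=v)$ is at most
\[
\frac1k\sum_{i=1}^k\E\big[D_{\mathrm{KL}}(P_{Y\mid u_i,v,M}\,\|\,P_{Y\mid v})
\,\big|\,U=u_i,V=v\big],
\]
computed with the old laws, and this converges to the old value. Thus, with an
arbitrarily small increase in the rate, in $\sd$ and in $\Pi$, we may assume that $U$
is uniform on $[k]=\{1,\ldots,k\}$ and independent of $V$. In particular,
$\sI<\infty$.

\emph{Step 2: An assisted code.} Fix $c>(\sI-\sH)_+$ and an integer $J$. Divide time
into $J$ epochs of $N=\lceil n/J\rceil$ frames, and ignore the frames after time $n$.
A superscript $(j)$ denotes the variables of epoch $j$. The public variable $\Omega$
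consists of i.i.d. copies $V_t$ of $V$ and of independent random tables
$\Phi_1,\ldots,\Phi_{J-1}$, whose entries are independent and uniform on $[k]^N$.

Let $K_1,\ldots,K_{J-1}$ be independent strings of $\lceil Nc\rceil$ fair bits. For
large $n$, they contain at most $nc$ bits. The key supplies up to $\lfloor nC\rfloor$
of these bits. The encoder draws the others privately, together with a uniform
$U^{(1)}\in[k]^N$, and sends them at the start of the first message. In frame $t$,
the terminals apply the kernels $P_{M\mid U,V,X}$ and $P_{Y\mid U,V,M}$ with
$(U,V)=(U_t,V_t)$, producing $M_t$ and $Y_t$. After epoch $j$, both set
\[
U^{(j+1)}=\Phi_j(A_j),\qquad A_j=(U^{(j)},M^{(j)},K_j).
\]
The table $\Phi_j$ is independent of $A_j$, the $V_t$ and the source, taken together.
Hence, averaged over the tables, each $(V_t,U_t,X_t,M_t,Y_t)$ has exactly the law of
the scheme, and $\sd_t=\sd$. Since $(U_t,V_t)$ is known to the decoder before $M_t$
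is sent, the rate is at most
\begin{equation}
\Lambda+(c-C)_++\frac{\log k}{J}+o(1),\qquad n\to\infty.
\label{eq:iidrate}
\end{equation}

\emph{Step 3: The dither stays hidden.} Let $B_j$ consist of all the $V_t$, the tables
$\Phi_1,\ldots,\Phi_{j-1}$, and the outputs before epoch $j$. Let $\epsilon_j$ be the
total variation distance between the law of $(B_j,U^{(j)})$ and the product of
$P_{B_j}$ with the uniform law. Then $\epsilon_1=0$.

Suppose for the moment that $(B_j,U^{(j)})$ has exactly this product law, and let $Q$
be the conditional law of $A_j$ given $(B_j,Y^{(j)})$. Then $-\log Q(A_j)$ equals
$\lceil Nc\rceil$ plus a sum of $N$ i.i.d. terms with mean
$H(U,M\mid V,Y)=\log k+\sH-\sI$. Put $2\gamma=c+\sH-\sI>0$. By the weak law, the set
$\mathcal A=\{a:Q(a)\le k^{-N}2^{-N\gamma}\}$ satisfies $\E\,Q(\mathcal A^c)\to0$.
Given $Q$, for each $z\in[k]^N$, the sum
$\sum_{a\in\mathcal A}Q(a)\mathbf 1\{\Phi_j(a)=z\}$ has mean $Q(\mathcal A)k^{-N}$ and
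variance at most $k^{-2N}2^{-N\gamma}$. Summing the standard deviations over $z$, as
in the leftover hash lemma, shows that $(B_{j+1},U^{(j+1)})$ is within
\[
\beta_N=\E\,Q(\mathcal A^c)+2^{-N\gamma/2}\longrightarrow0
\]
of the corresponding product law.

In general, $(B_{j+1},U^{(j+1)})$ is obtained from $(B_j,U^{(j)})$ by a fixed kernel.
Replacing the input by the product law changes both the output law and its
$B_{j+1}$-marginal by at most $\epsilon_j$. Thus
$\epsilon_{j+1}\le2\epsilon_j+\beta_N$. Since $J$ is fixed,
$\epsilon\triangleq\max_j\epsilon_j\to0$.

\emph{Step 4: Perception.} Let $t$ lie in epoch $j$, and let $\cG_t=(\Omega,Y^{t-1})$.
Then $P_{X_t\mid\cG_t}=\mu$. The tables $\Phi_j,\ldots,\Phi_{J-1}$ are independent of
$(B_j,Y^t)$. Under the product law of Step~3, the law of $Y_t$ given $\cG_t$ would
therefore be $P_{Y\mid V=V_t}$. By \eqref{eq:condTV} and maximal coupling, there is
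$\tilde Y_t$ with $P_{\tilde Y_t\mid\cG_t}=P_{Y\mid V=V_t}$ and
$\Prb(\tilde Y_t\ne Y_t)\le2\epsilon$. Both $Y_t$ and $\tilde Y_t$ have the fixed
square-integrable law $P_Y$, so $\|Y_t-\tilde Y_t\|_2\to0$ uniformly in $t$. Hence
$\sqrt{\Pi_t}\le\sqrt\Pi+o(1)$ uniformly in $t$.

Since the original scheme has $\sd<D$, Lemma~\ref{lem:correct} absorbs this error and
that of Step~1, and gives \eqref{eq:constraints} exactly. Lemma~\ref{lem:public} then
removes $\Omega$. Letting $J\to\infty$ and $c\downarrow(\sI-\sH)_+$ in
\eqref{eq:iidrate} completes the proof.
\end{IEEEproof}

\begin{remark}[Relation to existing coding theorems]
\label{rem:yu}
Yu and Anantharam \cite[Thm.~1]{yu:2022} minimize the normalized divergence from a
target channel, for finite alphabets and a fixed message alphabet. Their observer
sees $(X,Y)$, which leads to the constraint $I(U,M;X,Y\mid V)\le\sH+C$ in our
notation. The two auxiliary variables and the use of hashing across epochs are
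theirs. In Theorem~\ref{thm:iid} the observer sees only $Y$, the alphabets are
Euclidean, and the constraints hold exactly in every frame. For $P=0$, the output is
exactly i.i.d. with law $\mu$. In that case \eqref{eq:single} is the block-coding
formula of \cite{saldi:2015,wagner:2022}, with the encoder's mutual information
replaced by the entropy $\sH$.
\end{remark}

A quantizer with MSE $\delta$ and centroid reproduction points, followed by posterior
sampling, gives perfect realism with MSE $2\delta$. Memory improves on this even at
low rates.

\begin{corollary}[Posterior sampling can be improved]
\label{cor:strict}
Let the frames be i.i.d. and scalar, with finite variance and a continuous positive
density. Let $q$ be a quantizer with finite entropy $H_q$ and MSE $\delta$, whose
reproduction points are centroids and whose cells are nondegenerate intervals, at
least two of them adjacent. Then $\Rop(D,0,0)\le H_q$ for some $D<2\delta$.
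\end{corollary}
\begin{IEEEproof}
Let cells $A$ and $B$ meet at $x_0$, with $A$ on the left. Take an interval around
$x_0$ that has probability $\eta$ on each side; its length is $O(\eta)$. Let $V$ be
constant and $U$ a fair sign. Outside the interval, $M$ is the cell of $X$. Inside
it, $M=A$ if $U=1$ and $M=B$ otherwise. The cell probabilities are unchanged, so
$\sH\le H(M)=H_q$ and $I(M;X)=H_q-2\eta$. The two centroids move by $O(\eta^2)$, so
$\E[\E[X\mid M]^2]=\E X^2-\delta+O(\eta^2)$. Moreover,
\[
\E[X\mid M=A,U=1]-\E[X\mid M=A,U=-1]=a\eta+O(\eta^2),\qquad
a=\frac{2(x_0-\E[X\mid X\in A])}{\Prb(X\in A)}>0.
\]
Fix a bounded $\psi$, compactly supported in the interior of $A$, with
$\E\,\psi(X)=0$ and $b=\E[X\psi(X)]>0$. Give $(M,Y)$ the law of $(M,X)$, and set
\[
\Prb(U=\pm1\mid M,Y)=\Prb(U=\pm1\mid M)\pm c\sqrt\eta\,\psi(Y)\mathbf 1\{M=A\}.
\]
This preserves the law of $(U,M)$, so it defines a decoder $P_{Y\mid U,M}$ with
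$\Pi=0$. The $\chi^2$ bound gives $I(U;Y\mid M)=O(c^2\eta)$, which is at most $2\eta$
for a small fixed $c>0$. Hence $\sI\le H_q$. Finally,
$\E[XY]=\E[\E[X\mid U,M]Y]=\E X^2-\delta+abc\,\eta^{3/2}+O(\eta^2)$. Thus
$\sd=2\delta-2abc\,\eta^{3/2}+O(\eta^2)<2\delta$ for small $\eta$, and
Theorem~\ref{thm:iid} applies.
\end{IEEEproof}

\section{Sources With Memory at High Resolution}
\label{sec:highres}

For $\Delta>0$, write $X_t=\Delta(Z_t+F_t)$ with $Z_t\in\mathbb Z^p$ and
$F_t\in[0,1)^p$. Consider the total variation distance between the law of
$(X^s,Z_{s+1}^{s+m},F_{s+1}^{s+m})$ and the law obtained by replacing $F_{s+1}^{s+m}$
with an independent uniform vector. Let $\tau_m(\Delta)$ be its supremum over
$s\ge0$. We call the source \emph{regular} if every $h(X^n)$ and
$\bar h\triangleq\limsup_n\frac1nh(X^n)$ are finite, and if, as $\Delta\downarrow0$,
\begin{align}
\tau_m(\Delta)&\longrightarrow0\quad\text{for every }m,\label{eq:R1}\\
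\limsup_{n\to\infty}\tfrac1nH(Z^n)+p\log\Delta&\longrightarrow\bar h.\label{eq:R2}
\end{align}

\begin{proposition}[Stationary sources are regular]
\label{prop:regular}
Every square-integrable stationary source with $\bar h>-\infty$ is regular.
\end{proposition}
\begin{IEEEproof}
Extend the source to negative times. Since
$I(X^m;X_{-\infty}^0)=h(X^m)-m\bar h<\infty$, the vector $X^m$ has a conditional
density given $X_{-\infty}^0$. By stationarity and data processing, $\tau_m(\Delta)$
is at most the expected $L^1$ distance between this density and its average over the
cells of side $\Delta$. Cell averages converge in $L^1$, so dominated convergence
gives \eqref{eq:R1}.

The number $H(Z^m)+mp\log\Delta$ is the differential entropy of the cell-averaged
density of $X^m$, and is at least $h(X^m)$. It tends to $h(X^m)$, because differential
entropy is upper semicontinuous under weak convergence with converging second
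moments. Since $\lim_n\frac1nH(Z^n)\le\frac1mH(Z^m)$ for every $m$, \eqref{eq:R2}
follows.
\end{IEEEproof}

\noindent{\bf Localization of the perception constraint.} The converse will reveal to
the viewer a cube that contains the current frame and is much larger than the
reconstruction error. Inside that cube the source is nearly uniform. The difficulty
is that conditioning can increase the perception loss. We show that the increase is
negligible once a constant drift is removed in each cube. This needs two estimates;
the first is in the spirit of \cite{chen:2022}.

\begin{lemma}[Gaussian smoothing]
\label{lem:smooth}
Let $G$ be a standard Gaussian vector independent of $A$, and let $s>0$.

(a) If $|A-\E A|\le a$ almost surely, then $W_2(P_{A+sG},P_{\E A+sG})\le a^2/s$.

(b) With $\varphi(z)=\TV(P_A,P_{A+z})$, we have
$W_2^2(P_A,P_{A+sG})\le\E[|sG|^2\varphi(sG)]$.
\end{lemma}
\begin{IEEEproof}
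(a) Assume $\E A=0$, and let $A'$ be an independent copy of $A$. Talagrand's
inequality \cite{talagrand:1996} states that
$W_2^2(\nu,P_{sG})\le2s^2D_{\mathrm{KL}}(\nu\|P_{sG})$ for every law $\nu$, with the
divergence in nats. For $\nu=P_{A+sG}$, the divergence is at most
$\ln(1+\chi^2(\nu\|P_{sG}))=\ln\E\,e^{\langle A,A'\rangle/s^2}$. By Hoeffding's lemma,
this is at most $a^4/(2s^4)$.

(b) Let $\kappa$ be the law of $(A,A+sG)$ and $\kappa^\top$ its transpose. The measure
$\kappa\wedge\kappa^\top$ is symmetric, so it can be moved to the diagonal without
changing the marginals. Only $(\kappa-\kappa^\top)_+$ then has a cost. In the
coordinates $(x,z)=(x,y-x)$, symmetry of $G$ gives $\kappa=P_A(dx)P_{sG}(dz)$ and
$\kappa^\top=P_{A-z}(dx)P_{sG}(dz)$. The $z$-marginal of $(\kappa-\kappa^\top)_+$ is
therefore $\varphi(z)P_{sG}(dz)$.
\end{IEEEproof}

\begin{lemma}[Localization]
\label{lem:local}
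Consider a sequence of triples $(V,X,Y)$, whose index $i$ we suppress, with $X,Y$
square-integrable, $\|X-Y\|_2\le1$ and $w(X,Y\mid V)\le\sqrt\rho$. For
$L\in\{1,2,4,\ldots\}$, let $Z_L=\lfloor X/L\rfloor$ and $\cG_L=(V,Z_L)$. Let $u_L$ be
the uniform law on the cube $L(Z_L+[0,1]^p)$, and let $Y_L$ be the projection of
$Y-\E[Y-X\mid\cG_L]$ onto that cube. Suppose that
\begin{equation}
\lim_{i\to\infty}\E\,\TV(P_{X\mid\cG_L},u_L)=0\quad\text{for every }L.
\label{eq:flat}
\end{equation}
Then $\|X-Y_L\|_2\le1$, and along a subsequence of $i$,
\[
\lim_{L\to\infty}\limsup_{i}H(Z_L\mid Y)=0,\qquad
\limsup_{L\to\infty}\limsup_{i}w(X,Y_L\mid\cG_L)\le\sqrt\rho.
\]
\end{lemma}
\begin{IEEEproof}
Conditional centering contracts $\|\cdot\|_2$, and the projection is $1$-Lipschitz
and fixes $X$. Hence $\|X-Y_L\|_2\le1$.

If $\lfloor W/L\rfloor\ne Z_L$, then either $|W-X|>\sqrt L$ or $X$ is within $\sqrt L$
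of the boundary of its cube. By \eqref{eq:flat}, every sequence $W$ with
$\|W-X\|_2\le b$ therefore satisfies
\begin{equation}
\limsup_i\Prb(\lfloor W/L\rfloor\ne Z_L)\le b^2/L+2p/\sqrt L.
\label{eq:cross}
\end{equation}
The integer vector $Z_L-\lfloor Y/L\rfloor$ has $\|\cdot\|_2$-norm at most $1+\sqrt p$.
By \eqref{eq:cross} and the Cauchy--Schwarz inequality, its mean $\ell_1$ norm
vanishes in the iterated limit. So does its entropy, by the geometric
maximum-entropy bound. This proves the claim on $H(Z_L\mid Y)$.

\emph{Step 1: Reduction to a displacement.} By optimal coupling, choose $X'$ such that
$(V,X')$ has the law of $(V,X)$ and $\|X'-Y\|_2\le\sqrt\rho$. Then
$\|X'-X\|_2\le1+\sqrt\rho$. The subsequence splitting lemma
\cite[Sec.~5.2]{albiac:2006} states that an $L^1$-bounded sequence has a subsequence
that becomes uniformly integrable once it is set to zero on suitable events of
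vanishing probability. Thus, along a subsequence, there are events $\mathcal E$ with
$\Prb(\mathcal E)\to0$ such that $\xi=(X'-X)\mathbf 1_{\mathcal E^c}$ has uniformly
integrable $|\xi|^2$. Let $c_L=\E[\xi\mid\cG_L]$.

The vectors $Y-\E[Y-X\mid\cG_L]$ and $X'-\E[X'-X\mid\cG_L]$ differ by at most
$\sqrt\rho$ in $\|\cdot\|_2$. The second differs from $X+\xi-c_L$ by $o(1)$ in $L^1$,
and hence by $o(1)$ in $\|\cdot\|_2$ after projection onto the bounded cube. Therefore,
for fixed $L$,
\begin{equation}
w(X,Y_L\mid\cG_L)\le\sqrt\rho+w(X,X+\xi-c_L\mid\cG_L)+o(1).
\label{eq:step1}
\end{equation}

\emph{Step 2: Comparison after smoothing.} Pass to a subsequence along which
$e_L=\lim_i\|c_L\|_2^2$ exists for every $L$. For powers of two $\lambda\le L$, the
variable $\cG_\lambda$ refines $\cG_L$, so
$\|c_\lambda-c_L\|_2^2\to e_\lambda-e_L$. In particular, $e_L$ is nonincreasing and
converges. Given $\eta>0$, make three choices in order:
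\begin{itemize}
\item $\lambda$ such that $e_\lambda-e_L\le\eta^2$ for all $L\ge\lambda$;
\item $r$ such that $\xi_r=\xi\mathbf 1\{|\xi|\le r\}$ satisfies
$\|\xi-\xi_r\|_2\le\eta$ for all $i$;
\item $s$ such that $2a^2/s\le\eta$, where $a=\lambda\sqrt p+2r$.
\end{itemize}
Let $\tilde X=X+\xi_r-\E[\xi_r\mid\cG_\lambda]$, and let $G$ be an independent standard
Gaussian vector. Given $\cG_\lambda$, the vectors $X$ and $\tilde X$ have the same mean
and lie within distance $a$ of it. Lemma~\ref{lem:smooth}(a) gives
$w(X+sG,\tilde X+sG\mid\cG_\lambda)\le\eta$, and the same bound holds for the coarser
$\cG_L$. Also, $\|\tilde X-(X+\xi-c_L)\|_2\le\eta+\|c_\lambda-c_L\|_2$. Hence, for all
$L\ge\lambda$,
\begin{equation}
\limsup_iw(X+sG,\,X+\xi-c_L+sG\mid\cG_L)\le3\eta.
\label{eq:step2}
\end{equation}

\emph{Step 3: Removing the smoothing.} Translation by $z$ changes $u_L$ by at most
$|z|_1/L$ in total variation. For $B\in\{X,X+\xi\}$, Lemma~\ref{lem:smooth}(b) gives
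\begin{equation}
w^2(B,B+sG\mid\cG_L)\le2ps^2\,\E\,\TV(P_{B\mid\cG_L},u_L)
+\frac{s^3}{L}\,\E\big[|G|^2|G|_1\big].
\label{eq:step3}
\end{equation}
The triple $(V,Z_L,X+\xi)$ equals $(V,\lfloor X'/L\rfloor,X')$ outside
$\mathcal E\cup\{\lfloor X'/L\rfloor\ne Z_L\}$, and the latter triple has the law of
$(V,Z_L,X)$. Thus
\[
\E\,\TV(P_{X+\xi\mid\cG_L},P_{X\mid\cG_L})\le
\Prb(\mathcal E)+\Prb(\lfloor X'/L\rfloor\ne Z_L).
\]
Since $s$ is fixed, \eqref{eq:flat} and \eqref{eq:cross} show that \eqref{eq:step3}
vanishes for both choices of $B$ as $i\to\infty$ and then $L\to\infty$. Subtracting
$c_L$ from $B$ does not change its left side. With \eqref{eq:step2} and the triangle
inequality, the iterated upper limit of $w(X,X+\xi-c_L\mid\cG_L)$ is at most $3\eta$.
As $\eta$ is arbitrary, \eqref{eq:step1} completes the proof.
\end{IEEEproof}

We can now reduce every regular source to a single frame that is uniform on the unit
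cube. Define
\begin{equation}
\Gamma_p(\rho,C)\triangleq\inf_{D_0>0}
\Big\{r_u(D_0,\rho D_0,C)+\frac p2\log D_0\Big\}.
\label{eq:Gamma}
\end{equation}
This number is finite by Theorem~\ref{thm:closed}, whose proof does not use
Theorem~\ref{thm:highres}.

\begin{theorem}[High-resolution characterization]
\label{thm:highres}
Let the source be regular, and fix $\rho\in[0,\infty)$ and $C\in[0,\infty]$. Then, as
$D\downarrow0$,
\begin{gather}
\Rop(D,\rho D,C)=\bar h-\frac p2\log D+\Gamma_p(\rho,C)+o(1),\label{eq:main}\\
0\le\Rpf(D,\rho D,C)-\Rop(D,\rho D,C)\le0.0861+o(1).\label{eq:mainpf}
\end{gather}
\end{theorem}
\begin{IEEEproof}
{\bf Converse.} Take any $D_i\downarrow0$ and any codes of horizons $n_i$ and finite
rates $R_i$ that satisfy \eqref{eq:constraints} with $(D_i,\rho D_i)$. Let
$h_i=h(X^{n_i})/n_i$. It suffices to prove
\begin{equation}
\liminf_i\Big(R_i-h_i+\frac p2\log D_i\Big)\ge\Gamma_p(\rho,C),
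\label{eq:goal}
\end{equation}
since this gives the lower bound uniformly in the horizon. Pass to a subsequence that
attains the lower limit. Take $(V,U,X,M,Y)$ from Proposition~\ref{prop:frame}, and
divide $X$ and $Y$ by $\sqrt{D_i}$. In the notation of Lemma~\ref{lem:local}, the chain
$(U,V)-X^{t-1}-X_t$ gives
\begin{align}
\E\,\TV(P_{X\mid U,V,Z_L},u_L)&\le\tau_1(L\sqrt{D_i})\longrightarrow0,
\label{eq:flatU}\\
H(Z_L\mid U,V)&\ge h_i-p\log(L\sqrt{D_i}).\label{eq:cellentropy}
\end{align}
For \eqref{eq:cellentropy}, average over $t$ the inequality
$H(\lfloor X_t/\Delta\rfloor\mid X^{t-1})\ge h(X_t\mid X^{t-1})-p\log\Delta$.

Since \eqref{eq:flatU} implies \eqref{eq:flat}, Lemma~\ref{lem:local} applies. Pass to
its subsequence and fix $\eta>0$. Choose $L$ such that, with $Z=Z_L$ and for all large
$i$,
\[
H(Z\mid Y)\le\eta,\qquad w(X,Y_L\mid V,Z)\le\sqrt\rho+\eta.
\]
By \eqref{eq:flatU} and maximal coupling, we can draw $X^\circ\sim u$ from $(U,V,X)$
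and fresh randomness so that $X^\circ$ is independent of $(U,V,Z)$ and
$\Prb(X^\circ\ne X/L-Z)\to0$. Put $V^\circ=(V,Z)$ and $Y^\circ=Y_L/L-Z$. The vector
$Y^\circ$ is a function of $(V^\circ,Y)$, and $(X,X^\circ)-(U,V,M)-Y$ is a Markov
chain. Hence $(V^\circ,U,X^\circ,M,Y^\circ)$ is a test scheme for $u$, with
\[
\sqrt{\sd^\circ}\le\frac1L+o(1),\qquad
\sqrt{\Pi^\circ}\le\frac{\sqrt\rho+\eta}{L}+o(1).
\]
The chain $Z-(U,V,M)-Y$ also gives
\begin{align*}
\sH^\circ&=\sH-H(Z\mid U,V)+H(Z\mid U,V,M)\le\sH-H(Z\mid U,V)+\eta,\\
\sI^\circ&\le I(U,M;Y\mid V,Z)=\sI-H(Z\mid V)+H(Z\mid V,Y)\le\sI-H(Z\mid U,V)+\eta.
\end{align*}
Apply Lemma~\ref{lem:correct} with $s=2\eta/L$. For large $i$, the corrected scheme is
feasible for $(D_0,\rho D_0)$, where $D_0=(1+3\eta)^2/L^2$. Since $\sH=R_i$ and
$\sI\le R_i+C$, \eqref{eq:Gamma} and \eqref{eq:cellentropy} yield
\[
\Gamma_p(\rho,C)\le R_i-h_i+\frac p2\log D_i+\eta+p\log(1+3\eta).
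\]
Letting $i\to\infty$ and then $\eta\downarrow0$ proves \eqref{eq:goal}.

{\bf Achievability.} Fix $D_0,\eta>0$. By Theorem~\ref{thm:iid}, the i.i.d. source with
law $u$ has a code of some horizon $m$ that satisfies \eqref{eq:constraints} with
$(D_0,\rho D_0)$, has rate at most $r_u(D_0,\rho D_0,C)+\eta$, and uses a finite key
with at most $2^{mC}$ values. Call it the inner code. Projecting its outputs onto
$[0,1]^p$ increases neither $\sd_t$ nor $\Pi_t$, so we assume that they lie there.

Let $\Delta^2=D/((1+\eta)D_0)$. At time $t$, the encoder draws $\tilde F_t$ from $X^t$
and fresh randomness so that, given $X^{t-1}$, the pair $(F_t,\tilde F_t)$ is a maximal
coupling of $P_{F_t\mid X^{t-1}}$ and $u$. The $\tilde F_t$ are then exactly i.i.d. with
law $u$, and $\Prb(\tilde F_t\ne F_t)\le\tau_1(\Delta)$. The terminals run the inner
code causally on consecutive blocks of $m$ values $\tilde F_t$, with a fresh key and
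fresh private randomness in each block. The encoder draws and transmits the key of a
final incomplete block, at a cost of $O(1)$ bits. In frame $t$, it sends $Z_t$ and the
inner message. The decoder obtains the inner output $\hat F_t$ and forms
$Y_t=\Delta(Z_t+\hat F_t)$. By \eqref{eq:R2}, the long-run rate is at most
\begin{equation}
\bar h-p\log\Delta+r_u(D_0,\rho D_0,C)+\eta+o(1),\qquad D\downarrow0.
\label{eq:outerrate}
\end{equation}

Consider the block that starts after time $s$. Let $\cG$ consist of $X^s$,
$Z_{s+1}^{s+m}$ and all randomness used in earlier blocks. The joint law of
$(\cG,F_{s+1}^{s+m},\tilde F_{s+1}^{s+m})$ is within
$\tau=\tau_m(\Delta)+m\tau_1(\Delta)$ in total variation of an ideal law, under which
$F_{s+1}^{s+m}=\tilde F_{s+1}^{s+m}$ is uniform and independent of $\cG$. Let
$\cG_t=(\cG,\hat F_{s+1}^{t-1})$. Under the ideal law,
$\E|F_t-\hat F_t|^2\le D_0$ and $w^2(F_t,\hat F_t\mid\cG_t)\le\rho D_0$.

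On the unit cube, $W_2^2$ is bounded by $p$ and is $p$-Lipschitz in total variation in
each argument. By \eqref{eq:condTV}, passing to the true law changes
$w^2(F_t,\hat F_t\mid\cG_t)$ by at most $2p\tau$ for each argument and $p\tau$ for the
law of $\cG_t$. Since $\cG_t$ determines $(Y^{t-1},Z_t)$,
\[
\E|X_t-Y_t|^2\le\Delta^2(D_0+p\tau),\qquad
w^2(X_t,Y_t\mid Y^{t-1})\le\Delta^2(\rho D_0+5p\tau).
\]
By \eqref{eq:R1}, $\tau\to0$ as $D\downarrow0$. For small $D$,
Lemma~\ref{lem:correct} with step $\Delta\sqrt{5p\tau}$ therefore gives
\eqref{eq:constraints} with $(D,\rho D)$. Substituting $\Delta$ into
\eqref{eq:outerrate}, letting $\eta\downarrow0$ and optimizing $D_0$ proves
\eqref{eq:main}.

{\bf Prefix-free codes.} Gallager \cite{gallager:1978} proved that the Huffman code of
a finite distribution with largest probability $p_{\max}$ has redundancy at most
$p_{\max}+0.0861$. Up to an arbitrarily small term, this extends to countable
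distributions of finite entropy: merge a tail of small probability into one symbol,
and follow that symbol by a Shannon code for the tail. Apply this to each message of
the code above, given the key and the earlier messages. The message contains $Z_t$,
so for every integer $k\ge1$,
\[
\E\,p_{\max}\le\E\max_z\Prb(Z_t=z\mid X^{t-1})\le k^{-p}+\tau_1(k\Delta).
\]
Hence $\E\,p_{\max}\to0$ uniformly in $t$, which proves \eqref{eq:mainpf}.
\end{IEEEproof}

Next, we evaluate \eqref{eq:Gamma}. For a finite-entropy quantizer $q$ of $X\sim u$,
let $H_q=H(q(X))$ and $\delta_q=\E|X-q(X)|^2$. Zador's entropy-constrained constant
(see \cite{gray:2002}) is
\[
b_p\triangleq\inf_q\tfrac1p\,\delta_q\,2^{2H_q/p}.
\]
A ball has the least second moment among sets of a given volume. By Jensen's
inequality, $b_p$ is therefore at least the normalized second moment of a ball. It
follows that $b_p>1/(2\pi e)$ for every $p$, and that $b_1=1/12$.

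\begin{theorem}[Closed-form solution]
\label{thm:closed}
For every $p\ge1$ and $C\in[0,\infty]$,
\begin{equation}
\Gamma_p(0,C)=\frac p2\log\left[p\left(b_p+\frac{2^{-2C/p}}{2\pi e}\right)\right].
\label{eq:closed}
\end{equation}
Moreover, $\frac p2\log(pb_p)\le\Gamma_p(\rho,C)\le\Gamma_p(0,C)$, with equality on the
left if $\rho\ge1$ or $C=\infty$.
\end{theorem}
\begin{IEEEproof}
{\bf Lower bounds.} Take a test scheme for $u$, and let $R=\max\{\sH,\sI-C\}$ and
$S=\E[X\mid U,V,M]$. The Markov chain gives $\sd=\E|X-S|^2+\E|Y-S|^2$. Represent $M$ as
a function of $(X,U,V,\Theta)$ with $\Theta$ independent. Given $(U,V,\Theta)$, the
vector $S$ is a quantizer of $X\sim u$, and its entropy is at most $\sH$ on average.
Jensen's inequality gives
\[
\E|X-S|^2\ge pb_p2^{-2\sH/p}\ge pb_p2^{-2R/p}.
\]
Hence $\Gamma_p(\rho,C)\ge\frac p2\log(pb_p)$. If $\Pi=0$ and $C<\infty$, then $Y\sim u$
given $V$, so $h(Y-S)\ge h(Y\mid U,V,M)=-\sI\ge-(R+C)$. The Gaussian maximum-entropy
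bound gives $\E|Y-S|^2\ge\frac{p}{2\pi e}2^{-2(R+C)/p}$. Adding the two terms proves
``$\ge$'' in \eqref{eq:closed}.

{\bf Upper bounds.} For $\rho\ge1$, take $U,V$ constant and $Y=M=q(X)$. Since $\Gamma_p$
is nonincreasing in $\rho$, it remains to prove ``$\le$'' in \eqref{eq:closed}.

Fix $q$ with values in $[0,1]^p$, which is no restriction, and extend it by
$q(x+z)=q(x)+z$ for $z\in\mathbb Z^p$. Fix integers $k$ and $N$. We build a scheme for
$X$ uniform on $[0,N)^p$ and then rescale it by $1/N$. Let $V$ be constant and
$U=(\Sigma,\Xi)$, where $\Sigma$ is a diagonal matrix of independent fair signs and
$\Xi$ is independent and uniform on $\{0,\frac1k,\ldots,\frac{k-1}k\}^p$. Set
\[
M=q(\Sigma X+\Xi),\qquad S=\Sigma(M-\Xi),\qquad Y_0=S+E'+\sigma G,\qquad
2\pi e\sigma^2=2^{-2(H_q+C)/p}.
\]
Here $E'$ is uniform on $[-\frac1{2k},\frac1{2k}]^p$, $G$ is standard Gaussian, and both
are drawn independently by the decoder. Obtain $Y$ by applying to each coordinate of
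$Y_0$ the folding map, that is, the even $2N$-periodic function equal to the identity
on $[0,N]$.

We first check that $\Pi=0$. Write $X=\bar X+E$, where $\bar X$ is the center of the
grid cell of side $1/k$ that contains $X$. Let $A=(\Sigma\bar X+\Xi)\bmod1$. The law of
$(A,\Sigma E)$ given $(\bar X,\Sigma)$ does not depend on $(\bar X,\Sigma)$. Hence
$S-\bar X=\Sigma(q(A+\Sigma E)-A)$ is independent of $\bar X$, and its law is invariant
under coordinate sign changes. Thus $Y_0$ is the uniform vector $\bar X+E'$ plus
independent sign-invariant noise. Multiplying $Y_0$ by fresh random signs does not
change $Y$, and turns $Y_0$ into a uniform vector on $[-N,N]^p$ plus independent
noise. This sum is uniform modulo $2N$, so $Y$ is uniform on $[0,N]^p$.

Given $U$, the vector $(\Sigma X+\Xi)\bmod1$ is uniform, and
$\lfloor\Sigma X+\Xi\rfloor$ takes at most $(N+1)^p$ values. Folding is $1$-Lipschitz
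and fixes $X$. Therefore
\[
\sH\le p\log(N+1)+H_q,\qquad
\E|X-Y|^2\le\delta_q+\frac{p}{12k^2}+p\sigma^2.
\]
Also, $h(Y_0)\le p\log N+H(\lfloor Y_0/N\rfloor)=p\log N+o(1)$ as $N\to\infty$, because
$\E|\lfloor Y_0/N\rfloor|_1\to0$. For $C<\infty$, it follows that
\[
\sI\le h(Y_0)-h(\sigma G)\le p\log N+H_q+C+o(1).
\]
Rescaling, and letting $N\to\infty$ and then $k\to\infty$, gives
\[
\Gamma_p(0,C)\le H_q+\frac p2\log(\delta_q+p\sigma^2)
=\frac p2\log\left(\delta_q2^{2H_q/p}+\frac{p\,2^{-2C/p}}{2\pi e}\right).
\]
The infimum over $q$ is \eqref{eq:closed}.
\end{IEEEproof}

\begin{corollary}[The price of perfect realism]
\label{cor:price}
For a regular source and $C\in[0,\infty]$, let
\[
\kappa_p(C)=1+\frac{2^{-2C/p}}{2\pi e\,b_p}.
\]
Then $\Rop(\kappa_p(C)D,0,C)-\Rop(D,D,C)\to0$ as $D\downarrow0$. That is, at high
entropy-coded rates, perfect realism multiplies the optimal causal MSE by
$\kappa_p(C)$. We have $\kappa_p(0)<2$ for every $p$, and
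$\kappa_1(C)=1+\frac6{\pi e}2^{-2C}$.
\end{corollary}
\begin{IEEEproof}
Apply Theorems~\ref{thm:highres} and \ref{thm:closed} with $\rho=0$ and with $\rho=1$.
\end{IEEEproof}

\begin{remark}[Special cases]
{\bf (i)} For $p=1$ and $\rho\ge1$, \eqref{eq:main} becomes
$\bar h-\frac12\log(12D)+o(1)$, the formula of \cite{linder:2006}.
{\bf (ii)} For $C=\infty$, conditional realism is free at high resolution, as marginal
realism is for dithered quantizers \cite{li:2010}.
{\bf (iii)} Let the source be i.i.d. and regular, and let $C=P=0$. For a memoryless
code, put $S=\E[X\mid M]$. Both terms of $\sd=\E|X-S|^2+\E|Y-S|^2$ are errors of
randomized quantizers of $\mu$ with entropy at most $H(M)$. This is the argument behind
the factor two \cite{yan:2021,qu:2025}, and it survives time-sharing. Since
$\kappa_p(0)<2$, time-sharing memoryless codes is strictly suboptimal for small $D$, in
contrast with \cite{neuhoff:1982}.
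\end{remark}

\section{Case Study: Gauss--Markov Sources}
\label{sec:gauss}

Consider the scalar model of \cite{stavrou:2026},
\[
X_{t+1}=\alpha_tX_t+W_t,
\]
where $X_1,W_1,W_2,\ldots$ are independent centered Gaussian variables. Assume that
$\sup_t|\alpha_t|<\infty$, and that the variance of $X_1$ and the variances
$\sigma_t^2$ of the $W_t$ lie in a compact subset of $(0,\infty)$. The source may be
unstable. Let $R^{\mathrm{na}}(D,P)$ be the upper limit, as the horizon grows, of the
nonanticipative RDP function of \cite{stavrou:2026} with constant levels $(D,P)$.

\begin{corollary}[Gap to the nonanticipative RDP function]
\label{cor:gauss}
For this source, every $\rho\in[0,\infty)$ and every $C\in[0,\infty]$,
\[
\lim_{D\downarrow0}\big[\Rop(D,\rho D,C)-R^{\mathrm{na}}(D,\rho D)\big]
=\Gamma_1(\rho,C)+\tfrac12\log(2\pi e).
\]
The limit equals $\frac12\log\big(\frac{\pi e}6+2^{-2C}\big)$ if $\rho=0$, and
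$\frac12\log\frac{\pi e}6$ if $C=\infty$ or $\rho\ge1$.
\end{corollary}
\begin{IEEEproof}
We check regularity. Given $X^s$, the vector $X_{s+1}^{s+m}$ is Gaussian, with an
inverse covariance that is bounded uniformly in $s$. The gradient of its density
therefore has uniformly bounded $L^1$ norm, and the Poincar\'e inequality on cubes gives
$\tau_m(\Delta)=O(\Delta)$. Let $\tilde X_{t+1}$ be drawn uniformly from the cell of
$X_{t+1}$. Then
$\|\tilde X_{t+1}-\alpha_t\Delta Z_t\|_2\le\sigma_t+(1+|\alpha_t|)\Delta$, so, uniformly
in $t$,
\[
h(W_t)\le H(Z_{t+1}\mid Z^t)+\log\Delta=h(\tilde X_{t+1}\mid Z^t)\le h(W_t)+O(\Delta).
\]
This proves \eqref{eq:R2}.

By \cite[Thm.~3 and Cor.~1]{stavrou:2026}, the nonanticipative RDP function is the time
average of $\frac12\log(\lambda_t/\delta_t)$, where $\lambda_1=\operatorname{var}(X_1)$
and $\lambda_{t+1}=\alpha_t^2\delta_t+\sigma_t^2$. For small $D$, $\delta_t=D$ without a
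perception constraint, and $\delta_t=D-D^2/(4\lambda_t)$ at $P=0$. By monotonicity in
$P$, we obtain $R^{\mathrm{na}}(D,\rho D)=\bar h-\frac12\log(2\pi eD)+o(1)$. The claims
now follow from Theorems~\ref{thm:highres} and \ref{thm:closed}.
\end{IEEEproof}

\noindent\textbf{Numerical example.} Table~\ref{tab:values} lists the high-resolution
limits at perfect realism. Its last row is the high-rate MSE factor of optimal block
codes for an i.i.d. Gaussian source \cite{wagner:2022}, and of one-shot staggered
quantizers on the circle \cite{zhou:2024}. The setting of \cite{stavrou:2026} is that
of prefix-free codes with $C=\infty$. There, \eqref{eq:mainpf} places the limit points of
$\Rpf-R^{\mathrm{na}}$ between $0.254$ and $0.341$ bit, whereas the gap
$\log(R^{\mathrm{na}}+3.4)+2$ in \cite{stavrou:2026} grows without bound.

\begin{table}[ht]
\centering
\caption{High-resolution limits for scalar frames at perfect realism}
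\label{tab:values}
\begin{tabular}{lcccc}
\hline
$C$ (bits per frame) & $0$ & $1$ & $2$ & $\infty$\\
\hline
$\Rop-R^{\mathrm{na}}$ (bits) & $0.638$ & $0.371$ & $0.286$ & $0.255$\\
Causal MSE factor $\kappa_1(C)$ & $1.703$ & $1.176$ & $1.044$ & $1$\\
$1+2^{-2C}$ & $2$ & $1.25$ & $1.0625$ & $1$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

Under MSE and conditional Wasserstein-$2$ constraints, and for every rate of common
randomness, we determined the long-run operational rates of memoryless sources and the
high-resolution entropy-coded rate of regular sources with memory. By reusing
randomness that the viewer has not learned, causal codes pay less than a factor of two
for perfect realism at high resolution. Three questions remain open here. We have no
closed form for $\Gamma_p(\rho,C)$ when $0<\rho<1$ and $C<\infty$. For sources with
memory, the prefix-free rate is located only to within $0.0861+o(1)$ bit, and neither
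rate is determined away from high resolution.

\end{document}
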